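\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage,amssymb}
\usepackage[mathscr]{euscript}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ms}{\mathscr}

\title{A sharp threshold for learning the structure \\ of Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the number of samples needed to find the edges of strength at least $\e$ in a Markov random field of order $t\geq3$ on $n$ spins jumps from $\Theta(\log n)$ to $n^{t-2-o(1)}$ when the bound on the absolute row sums of the Hessian of its potential crosses the value $1$. Here $o(1)\to0$ as $\e\to0$. The lower bound is information-theoretic and already holds for testing one prescribed edge.
\end{abstract}

\maketitle

\section{Introduction}

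A \emph{Markov random field of order $t$} is a probability measure on $\{-1,1\}^n$ of the form
\begin{equation}
\mu_\psi(x)\ \propto\ e^{\psi(x)},\qquad \psi(x)=\sum_{|S|\leq t}\hat\psi(S)\prod_{i\in S}x_i .
\end{equation}
We identify functions on the hypercube with their multilinear extensions. The \emph{local field} $h_i=\partial_i\psi$ describes the law of the $i$-th spin given the others, as $\E[X_i\mid (X_j)_{j\neq i}]=\tanh h_i(X)$ for $X\sim\mu_\psi$. A pair $\{i,j\}$ is an \emph{edge} if $\partial_i\partial_j\psi\not\equiv0$, and its \emph{strength} is $\|\partial_i\partial_j\psi\|_{L_2(\mu_\psi)}$. Fields of order $2$ are the Ising models, for which the strength is the absolute value of the coupling.

\subsection{Learning graphical models}

In \emph{structure learning} with accuracy $\e$, one receives independent samples from an unknown $\mu_\psi$ and must output a set of edges of $\mu_\psi$ which includes all those of strength at least $\e$. Whether phase transitions make this task harder has been studied at least since the work of Bento and Montanari \cite{BM09}, who showed that several natural algorithms fail at low temperature. For Ising models the dependence on $n$ turned out to be unaffected. Following Bresler \cite{Bre15} and Vuffray, Misra, Lokhov and Chertkov \cite{VMLC16}, Klivans and Meka \cite{KM17} proved that $O(\log n)$ samples suffice whenever the \emph{width} $\max_i\sum_{S\ni i}|\hat\psi(S)|$ is bounded, however many weak edges are present. This is optimal \cite{SW12}. Logarithmic bounds for fields of higher order were obtained for bounded width in \cite{KM17} and for bounded degree in \cite{HKM17}.

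Gaitonde and Mossel \cite[Question~1]{GM24} asked which assumptions on an Ising model suffice for learning. They observed that the known guarantees do not register the Curie--Weiss transition, so that the resemblance between width and Dobrushin's uniqueness condition appears to be superficial. Their paper and \cite{AJKPV24,CK25} treat spin glasses of unbounded width with polynomially many samples, and \cite{CK25} finds no barrier to this at the phase transition, for any order. A computational threshold for the different task of learning to sample is the subject of \cite{RV26}.

When $t=2$, the width equals $\max_i\|h_i\|_{L_\infty}$. Thus an Ising model can be learned from $O(\log n)$ samples as soon as no spin is ever nearly determined by the others. When $t\geq3$, bounded local fields allow a width of order $n^{(t-2)/2}$, and it is natural to ask whether they still permit learning from $O(\log n)$ samples. We have not seen the question stated in this form. To our knowledge, existing methods give only polynomial upper bounds and logarithmic lower bounds for it. We show that the answer depends on the temperature. Let $\ms{M}_n^t(\beta)$ be the set of potentials of degree at most $t$ such that
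\begin{equation}\label{eq:class}
\forall\ i,\quad\forall\ x\in\{-1,1\}^n,\qquad \sum_{j=1}^n|\partial_i\partial_j\psi(x)|\leq\beta\quad\mbox{and}\quad|\partial_i\psi(0)|\leq\beta .
\end{equation}
For $t=2$ this is the usual bound on the couplings and the external field at each site. For every $t$, the least admissible $\beta$ is comparable to $\max_i\|h_i\|_{L_\infty}$ (see \eqref{eq:markov} and \eqref{eq:field}). Denote by $N(n,t,\beta,\e)$ the least number of samples from which the structure of every $\psi\in\ms{M}_n^t(\beta)$ can be learned with accuracy $\e$ and probability at least $2/3$.

\begin{theorem}\label{thm:main}
Fix $t\geq3$ and $\beta>0$. There exist $c,C>0$, depending only on $t$ and $\beta$, with the following properties.
\begin{enumerate}
\item[(i)] If $\beta<1$ and $\e\in(0,\beta]$, then for all large $n$,
\begin{equation}
c\,\e^{-2}\log n\leq N(n,t,\beta,\e)\leq C\e^{-2t}\log n .
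\end{equation}
\item[(ii)] If $\beta>1$, then for every $\kappa>0$ there exists $\e_0>0$ such that for $\e\in(0,\e_0]$ and all large $n$,
\begin{equation}
n^{t-2-\kappa}\leq N(n,t,\beta,\e)\leq C\e^{-4}n^{t-2}.
\end{equation}
\end{enumerate}
\end{theorem}

The upper bounds are attained by node-wise logistic regression, as in \cite{WSD19}. Their proof adapts to dependent spins the use of the Bohnenblust--Hille inequality in learning, which is due to Eskenazis and Ivanisvili \cite{EI22}. Most of our work goes into the lower bound in (ii), to which we now turn.

\subsection{Imitating an edge by weak interactions}

Two spins can be correlated because they are adjacent, or because their local fields are correlated. If both fields are functions of a common phase taking $K$ values, then two samples in the same phase help to tell these explanations apart, and such a pair appears after about $\sqrt K$ samples. One might therefore expect that testing a single edge is much cheaper than learning the local fields. The following theorem shows that it is almost as expensive.

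\begin{theorem}\label{thm:edge}
Fix $t\geq3$, $\beta>1$ and $\kappa>0$. There exists $\theta>0$ such that, for all large $n$, there are random potentials $\psi^+,\psi^-\in\ms{M}_n^t(\beta)$ with
\begin{equation}
\partial_1\partial_2\psi^+\equiv0\qquad\mbox{and}\qquad\partial_1\partial_2\psi^-\equiv\theta,
\end{equation}
for which the following holds. If $N\leq n^{t-2-\kappa}$, then the total variation distance between the mixtures $\E\,\mu_{\psi^+}^{\otimes N}$ and $\E\,\mu_{\psi^-}^{\otimes N}$ tends to $0$ as $n\to\infty$.
\end{theorem}

In our construction each sample consults a bounded number of hidden random tables at random addresses. The entries it finds are constrained to run a private computation, whose result correlates the local fields of the two spins. The hypotheses differ by the edge and by the sign of one constraint. These two changes cancel exactly, even for an observer who knows a few of the entries.

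Several ingredients are borrowed. Using the phases of a gadget as bits is a standard device in the complexity of sampling \cite{Sly10,GKK24}, and circuits were embedded in Markov random fields in \cite{BMV08}. The tables are stored as in a dense associative memory \cite{KH16}. The private computation combines additive secret sharing as in \cite{ISW03} with Chaum's masks \cite{Cha88}, and the movable sign is that of Cai, F\"urer and Immerman \cite{CFI92}. Replacing many small leaks by a few complete ones is in the spirit of \cite{DDF14}.

Section \ref{sec:2} contains the proof of Theorem \ref{thm:edge}, followed by that of Theorem \ref{thm:main}. Section \ref{sec:3} records some consequences and the cases which remain open.

\section{Proofs}\label{sec:2}

Throughout, $d=t-1\geq2$. If $f$ has degree at most $d$, then
\begin{equation}\label{eq:markov}
\max_{[-2,2]^n}|f|\leq4^d\|f\|_{L_\infty}\qquad\mbox{and}\qquad\max_{x\in\{-1,1\}^n}\sum_{j=1}^n|\partial_jf(x)|\leq d4^d\|f\|_{L_\infty}.
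\end{equation}
The first bound is Chebyshev's growth inequality on lines through the origin. The second follows from it and Bernstein's inequality at $s=0$ for $s\mapsto f(x+s\,\mathrm{sign}\nabla f(x))$.

\subsection*{Choice of parameters}
Fix $t,\beta,\kappa$ as in Theorem \ref{thm:edge}. Choose an integer $r\geq5t$ such that
\begin{equation}\label{eq:r}
\frac{r-8}{13+\frac{r+1}{t-2}}>t-2-\kappa,
\end{equation}
and put $q=(r+1)^2$ and $k=2q+1$. Fix $\beta_0\in(1,\beta)$ and let $b\in(0,1)$ solve $b=\tanh(\beta_0b)$. We shall use numbers $\gamma,\theta\in(0,\frac12]$ such that $e^{2\gamma}$ is rational and
\begin{equation}\label{eq:small}
d4^d\big(\gamma kC_db^{-d}+\theta\big)<\beta-\beta_0,
\end{equation}
where $C_d$ is the constant of Lemma \ref{lem:store}, which depends only on $d$. Fix $\gamma$ so that \eqref{eq:small} holds for all small $\theta$. The value of $\theta$ is chosen next. The only parameter which tends to infinity is a power of two, denoted by $M$. Until the end of the proof of Theorem \ref{thm:edge}, $M$ is large and the constants $c,C$ may depend on everything except $M$.

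\subsection*{A private computation}
There exists $\Delta:\{-1,1\}^k\to\mathbb{Q}$ such that, for uniformly random $s\in\{-1,1\}^k$, every $y\in\{-1,1\}$ and every set $J$ of at most $q$ coordinates,
\begin{equation}\label{eq:Delta}
\E\big[\Delta(s)e^{\gamma y\sum_js_j}\bigm|s_J\big]=y\,\E\big[e^{\gamma y\sum_js_j}\bigm|s_J\big].
\end{equation}
Indeed, let $H$ be the number of positive coordinates of $s$, let $\rho=e^{2\gamma}$, and look for $\Delta$ as a function of $H$. The conditional expectation given $H$ of a function of $s_J$ is a polynomial in $H$ of degree at most $q$. So it suffices to solve the $k+1$ rational linear equations
\[
\E[\Delta H^i\rho^{yH}]=y\,\E[H^i\rho^{yH}],\qquad 0\leq i\leq q,\quad y=\pm1 .
\]
The sequences $H\mapsto H^i\rho^{\pm H}$ form a basis of solutions of a linear recurrence of order $k+1$. They are thus linearly independent on $\{0,\ldots,k\}$, and the system is solvable.

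Let $Q$ be a common denominator of the values of $\Delta$. For an integer $\ell$, put $\eta=Q^22^{1-\ell}$ and $\theta=\log\frac{1+\eta}{1-\eta}$. Take $\ell$ so large that $\eta\max\{1,\|\Delta\|_{L_\infty}^2\}<1$, $\theta\leq\frac12$ and \eqref{eq:small} holds, and let $D=2k+\ell$. Every multiple of $2^{1-\ell}$ in $(-1,1)$ is the mean of a nonconstant Boolean function of $\ell$ bits. Hence there is a nonconstant $G:\{-1,1\}^D\to\{-1,1\}$ with
\begin{equation}\label{eq:G}
\E[G(s)\mid s_1,\ldots,s_{2k}]=\eta\,\Delta(s_1,\ldots,s_k)\Delta(s_{k+1},\ldots,s_{2k}).
\end{equation}
Split each $s_j$ into \emph{shares}, $s_j=\xi_{j,0}\cdots\xi_{j,q}$. If we write $G$ as a multilinear polynomial over $\mathbb{F}_2$ and substitute the shares, each monomial contains at most one share of each $s_j$. Therefore
\begin{equation}\label{eq:shares}
G(s)=\prod_{w\in\{0,\ldots,q\}^D}F_w(\xi_{1,w_1},\ldots,\xi_{D,w_D})
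\end{equation}
for some functions $F_w$ with values in $\{-1,1\}$. We encode this identity in a finite system of variables and constraints.
\begin{itemize}
\item The \emph{parties} are the \emph{inputs} $j\in\{1,\ldots,2k\}$ and the \emph{workers} $w\in\{0,\ldots,q\}^D$. Input $j$ holds a copy of each of $\xi_{j,0},\ldots,\xi_{j,q}$, and worker $w$ holds a copy of each of $\xi_{1,w_1},\ldots,\xi_{D,w_D}$. For each unordered pair of distinct parties $p,p'$ there is a further bit $g_{pp'}$, called a \emph{mask}, of which both hold a copy.
\item Any two copies of the same bit are joined by a \emph{link}, which is a path with $r-1$ new internal variables. Each of the $r$ consecutive pairs on the path has a \emph{check}, equal to the product of the two variables.
\item Each party $p$ has the check $F_p\prod_{p'\neq p}g_{pp'}$, evaluated on its own copies. Here $F_p=1$ for inputs.
\item Each input $j$ has a \emph{readout}, equal to the product of its copies of $\xi_{j,0},\ldots,\xi_{j,q}$.
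\end{itemize}
Let $\ms{V}$ be the set of all copies and internal variables, and let $\ms{T}$ be the set of all checks and readouts. Each $\tau\in\ms{T}$ is a function $T_\tau:\{-1,1\}^{\ms{V}}\to\{-1,1\}$, and a check is \emph{satisfied} if it equals $1$. The copies, the check and the readout of a party $p$ have \emph{label} $\{p\}$. The internal variables and the checks of a link between $p$ and $p'$ have label $\{p,p'\}$.

Given $y,z\in\{-1,1\}$, put $y_\tau=y$ for the readouts of the first $k$ inputs and $y_\tau=z$ for the others. Define $w_\tau(\zeta)=e^{\gamma y_\tau\zeta}$ for readouts and $w_\tau(\zeta)=\mathbf{1}_{\{\zeta=1\}}$ for checks, and let
\[
\Phi^+(\omega,y,z)=\prod_{\tau\in\ms{T}}w_\tau(T_\tau(\omega)).
\]
Let $\Phi_p^-$ be obtained from $\Phi^+$ by negating the check of party $p$ and multiplying by $e^{\theta yz}$.

\begin{lemma}\label{lem:private}
Let $A$ be a set of at most $q$ parties and let $p\notin A$ be a party. Let $\omega\in\{-1,1\}^{\ms{V}}$ be uniformly random, and let $\omega_A$ consist of the variables whose label meets $A$. Then for all $y,z\in\{-1,1\}$,
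\[
\E[\Phi^+(\omega,y,z)\mid\omega_A]=\E[\Phi_p^-(\omega,y,z)\mid\omega_A].
\]
\end{lemma}

\begin{proof}
Only assignments satisfying all link checks contribute, and these correspond bijectively to the values of the shares and masks. If no such assignment extends $\omega_A$, or if $\omega_A$ violates the check of a party in $A$, both sides vanish. Otherwise $\omega_A$ fixes exactly the shares and masks held by members of $A$.

The remaining masks are the edges of the complete graph on the parties outside $A$. On a connected graph, the products of the edge signs at the vertices can be prescribed if and only if the prescribed values multiply to $1$, and the number of solutions is then always the same. By \eqref{eq:shares}, summing over these masks therefore leaves the constraint $G(s)=1$ for $\Phi^+$ and $G(s)=-1$ for $\Phi_p^-$, with equal multiplicities.

Let $J$ be the set of inputs in $A$. For $j\notin J$, at most $q$ of the $q+1$ shares of $s_j$ are fixed, so these $s_j$ are independent and uniform. Put $\Xi=\exp(\gamma y\sum_{j\leq k}s_j+\gamma z\sum_{k<j\leq2k}s_j)$. By \eqref{eq:G} and \eqref{eq:Delta}, the two sides equal a common factor times
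\[
\E[(1+G)\Xi\mid s_J]=(1+\eta yz)\E[\Xi\mid s_J]\quad\mbox{and}\quad e^{\theta yz}\E[(1-G)\Xi\mid s_J]=e^{\theta yz}(1-\eta yz)\E[\Xi\mid s_J],
\]
respectively. These agree by the choice of $\theta$.
\end{proof}

\subsection*{Storing tables in bounded polynomials}
Let $\Sigma=\mathbb{F}_2^{\log_2M}$ and put
\[
K=M^{r+1},\qquad m_0=\lceil MK^{1/(d-1)}\rceil,\qquad m=Mm_0 .
\]
Then $m_0\geq M^6$ and $Km\leq m_0^d$. For $u,u'\in\mathbb{R}^m$, write $\langle u,u'\rangle=\frac1m\sum_ju_ju'_j$.

\begin{lemma}\label{lem:store}
There exist $C_d>0$, depending only on $d$, and vectors $\chi_l\in\{-1,1\}^m$ indexed by $l\in\Sigma^{r+1}$, such that $\chi_l\chi_{l'}=\chi_{l+l'}$ coordinatewise and the following hold.
\begin{enumerate}
\item[(i)] $|\langle\chi_l,\chi_{l'}\rangle|\leq M^{-3}$ for $l\neq l'$, and $\sum_l\langle u,\chi_l\rangle^{2d}\leq C_d$ for all $u\in[-1,1]^m$.
\item[(ii)] Let $\sigma:\Sigma^{r+1}\to\{-1,0,1\}$ consist of independent uniform signs on a fixed set and vanish elsewhere. With probability at least $1-e^{-M/3}$, the form
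\[
B_\sigma(u^1,\ldots,u^d)=\sum_l\sigma(l)\prod_{j=1}^d\langle u^j,\chi_l\rangle
\]
is bounded by $C_d$ on $([-1,1]^m)^d$, and $|B_\sigma(\chi_l,\ldots,\chi_l)-\sigma(l)|\leq M^{-3}$ for every $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi_l$ be the columns of a matrix $\mathsf{X}$ whose $m$ rows are independent uniformly random characters of $\Sigma^{r+1}$. We use the restricted isometry theorem of Rudelson and Vershynin \cite{RV08}, in the form of \cite[Theorem~12.31]{FR13}: if $m/(m_0\log^4K)$ exceeds a universal constant, then with probability tending to $1$ as $K\to\infty$, we have $\|\mathsf{X}a\|_2^2\leq2m\|a\|_2^2$ for all $a$ with at most $m_0$ nonzero entries. By duality and Hoeffding's inequality, we can thus fix $\mathsf{X}$ so that
\begin{equation}\label{eq:rip}
\sum_{l\in I}\langle u,\chi_l\rangle^2\leq2\quad\big(|I|\leq m_0,\ u\in[-1,1]^m\big),\qquad|\langle\chi_l,\chi_{l'}\rangle|\leq m_0^{-1/2}\quad(l\neq l').
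\end{equation}
In particular, $\langle u,\chi_l\rangle^2\leq2/m_0$ for all $l$ outside a set $I(u)$ of size at most $m_0$. Since $K(2/m_0)^d\leq2^d/m$, this gives (i).

For (ii), fix $u^1,\ldots,u^d\in\{-1,1\}^m$. By \eqref{eq:rip} and Cauchy--Schwarz applied to the first two factors, the terms with $l\in\bigcup_jI(u^j)$ contribute at most $2d$ in absolute value. The other terms form a Rademacher sum of variance at most $2^d/m$, which exceeds $(2^{d+1}(d+2))^{1/2}$ in absolute value with probability at most $2e^{-(d+2)m}$. A union bound over the $2^{dm}$ choices and multilinearity give the first claim. Finally, $B_\sigma(\chi_l,\ldots,\chi_l)-\sigma(l)$ is a Rademacher sum of variance at most $Km_0^{-d}\leq M^{-7}$. The second claim therefore fails with probability at most $2Ke^{-M/2}$.
\end{proof}

\subsection*{Generating random addresses}
An \emph{address vector} $a$ assigns a word $a_p\in\Sigma^r$ to each party. It determines addresses $a_v\in\Sigma^r$ for $v\in\ms{V}$ and $a_\tau\in\Sigma^{r+1}$ for $\tau\in\ms{T}$, as follows. The copies held by $p$ have address $a_p$, and its check and readout have address $(a_p,0)$. Orient each link, say from $p$ to $p'$, and write $(a_p,a_{p'})=(c_1,\ldots,c_{2r})$. The $i$-th variable on the link has address $(c_{i+1},\ldots,c_{i+r})$ for $0\leq i\leq r$, and its $i$-th check has address $(c_i,\ldots,c_{i+r})$ for $1\leq i\leq r$. Thus $a_\tau$ determines the addresses of the variables on which $T_\tau$ depends. If $a$ is uniform, then every $a_v$ is uniform, and variables with disjoint labels have independent addresses.

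Every coordinate of every $\chi_{a_\tau}$ is a product of some of the $O(\log M)$ bits of $a$, written as signs. Hence all of them can be computed from $a$ by a circuit with at most $Cm\log M$ wires, in which each gate outputs the product of at most two earlier wires and each wire feeds at most two gates. (Copy each input bit along a chain to bound the fan-out.) Give each wire $e$ a block $I_e$ of $L=M^{10}$ spins, and define
\begin{equation}\label{eq:psi0}
S_e(x)=\frac1{bL}\sum_{i\in I_e}x_i,\qquad\psi_0(x)=\frac{\beta_0}{2L}\sum_e\Big(\sum_{i\in I_e}x_i\Big)^2+M^3\sum_{\mathrm{gates}\ \mathsf{g}}\ \prod_{e\in\mathsf{g}}S_e(x),
\end{equation}
where the product runs over the input and output wires of the gate. Let $\Omega$ be the event that $\big||S_e|-1\big|\leq M^{-3}$ for all $e$ and that the signs of the $S_e$ are consistent with every gate. On $\Omega$, the signs of the input wires define an address vector $a=a(x)$. Let $u^\tau(x)\in\mathbb{R}^m$ list the $S_e$ for the wires which output $\chi_{a_\tau}$. Then $\|u^\tau-\chi_{a_\tau}\|_\infty\leq M^{-3}$ on $\Omega$.

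\begin{lemma}\label{lem:blocks}
We have $\mu_{\psi_0}(\Omega^c)\leq e^{-M^3}$. Conditionally on $\Omega$, the address vector is uniform and independent of $(|S_e|)_e$.
\end{lemma}

\begin{proof}
Let $\mathsf{H}$ be the binary entropy in nats. As $\beta_0>1$, the function $\mathsf{H}(\frac{1+u}2)+\beta_0u^2/2$ on $[-1,1]$ has exactly two maximizers $\pm b$, both nondegenerate. Since $e^{L\mathsf{H}(j/L)}/(L+1)\leq\binom Lj\leq e^{L\mathsf{H}(j/L)}$, an isolated block has $\big||S_e|-1\big|>M^{-3}$ with probability at most $(L+1)^2e^{-cLM^{-6}}$. The gate terms involving a given block are bounded by $CM^3$. Conditioning on the other blocks, we see that under $\mu_{\psi_0}$ this probability is at most $(L+1)^2e^{CM^3-cM^4}$.

For every gate there is an assignment of signs to the wires which violates only that gate. Multiplying the blocks by these signs negates the term of this gate in \eqref{eq:psi0} and preserves all other terms. So the probability that the gate is violated while all $|S_e|\geq1-M^{-3}$ is at most $\exp(-2M^3(1-M^{-3})^3)$. A union bound over the polynomially many wires and gates proves the first claim.

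For the second, multiply the blocks by the wire values of the circuit on any input $a'$. This preserves $\psi_0$, $\Omega$ and all $|S_e|$, and it replaces $a$ by $a+a'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
\emph{Step 1: the potentials.} Let $W=(W_v(c))_{v\in\ms{V},c\in\Sigma^r}$ be independent uniform signs, called \emph{entries}. An address vector $a$ \emph{reads} the entries $\omega(a)=(W_v(a_v))_{v\in\ms{V}}$. Define the \emph{table} $\sigma_\tau$ on $\Sigma^{r+1}$ by
\[
\sigma_\tau(a_\tau)=T_\tau(\omega(a)),
\]
and set it to $0$ at positions which are not of the form $a_\tau$. Fix a party $p_0$ and let $\tau_0$ be its check. For $U\subseteq\Sigma^r$, \emph{twisting on $U$} means negating $\sigma_{\tau_0}(c,0)$ for all $c\in U$.

Put $f_\tau(u)=\sum_l\sigma_\tau(l)\langle u,\chi_l\rangle^d$. Add two spins $y,z$, which will be the spins $1$ and $2$ of the statement. Let $\lambda_\tau=M$ for checks and $\lambda_\tau=\gamma y_\tau$ for readouts, and define
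\begin{equation}\label{eq:psi}
\psi^+(x,y,z)=\psi_0(x)+\sum_{\tau\in\ms{T}}\lambda_\tau f_\tau(u^\tau(x)).
\end{equation}
Let $\psi^-$ be obtained from \eqref{eq:psi} by twisting on all of $\Sigma^r$ and adding $\theta yz$. Both potentials have degree at most $t$, and $\partial_y\partial_z\psi^+\equiv0$, $\partial_y\partial_z\psi^-\equiv\theta$.

The table of a party's check or readout consists of independent uniform signs on $\Sigma^r\times\{0\}$. The table of a link check has the form $W_v(c_0,\ldots,c_{r-1})W_{v'}(c_1,\ldots,c_r)$. It is the sum of $M$ slices, one for each $c_0$, and each slice consists of independent uniform signs. Call $W$ \emph{good} if the conclusion of Lemma \ref{lem:store}(ii) holds for all party tables and all slices. This has probability $1-o(1)$. For good $W$, every $B_{\sigma_\tau}$ is bounded by $C_dM$ on $([-1,1]^m)^d$. Hence on $[-2/b,2/b]^m$, each $f_\tau$ is bounded by $CM$ and is $CM$-Lipschitz for $\|\cdot\|_\infty$. Moreover $|f_\tau(\chi_l)-\sigma_\tau(l)|\leq M^{-2}$. So for some constant $C_1$ and for both potentials,
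\begin{equation}\label{eq:err}
\forall\ x\in\Omega,\qquad\big|\lambda_\tau\big(f_\tau(u^\tau(x))-\sigma_\tau(a_\tau)\big)\big|\leq C_1/M .
\end{equation}

Let $W$ be good and let $\psi'$ be $\psi^\pm$ minus the first sum in \eqref{eq:psi0}. Flipping a spin $i$ in a block changes one $S_e$ by $2/(bL)$, so $\|\partial_i\psi'\|_{L_\infty}\leq CM^3/L=CM^{-7}$. For $i\in\{y,z\}$ we have $\|\partial_i\psi'\|_{L_\infty}\leq\gamma kC_db^{-d}+\theta$. The first sum in \eqref{eq:psi0} has no linear terms and its Hessian has absolute row sums at most $\beta_0$. By \eqref{eq:markov} and \eqref{eq:small}, we conclude that $\psi^\pm$ satisfy \eqref{eq:class}. The random potentials of the theorem are $\psi^\pm$ with $W$ conditioned to be good.

The number of spins is at most $CLm\log M\leq M^{13+(r+1)/(t-2)}$. Given $n$, take the largest power of two $M$ for which the last quantity is at most $n$, and add isolated spins. By \eqref{eq:r}, it suffices to treat $N=M^{r-8}$ samples.

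\smallskip
\emph{Step 2: rejection sampling.} Draw $N_0=M^{r-7}$ independent \emph{proposals} $(x^i,y^i,z^i)$, where $x^i\sim\mu_{\psi_0}(\,\cdot\mid\Omega)$ and $y^i,z^i$ are independent uniform signs. Write $a^i=a(x^i)$. For $U\subseteq\Sigma^r$, \emph{experiment $U$} continues as follows. Draw $W$ without conditioning and twist on $U$. For each proposal $i$ and each $\tau\in\ms{T}$, let $\epsilon_{\tau,i}$ be the quantity inside the absolute value in \eqref{eq:err}, truncated to $[-C_1/M,C_1/M]$. Toss a coin with success probability
\begin{equation}\label{eq:coin}
\tfrac14\,w_\tau(\sigma_\tau(a^i_\tau))\,e^{\epsilon_{\tau,i}}\in\{0\}\cup[\tfrac18,\tfrac12].
\end{equation}
Toss one extra coin for each $i$, with success probability $\frac14e^{\theta y^iz^i}$ if $a^i_{p_0}\in U$ and $\frac14$ otherwise. All coins are conditionally independent. A proposal is \emph{accepted} if all its coins succeed.

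Consider experiment $\emptyset$ together with $\psi^+$, or experiment $\Sigma^r$ together with $\psi^-$. Let $Y(W)$ be the fraction of address vectors for which $\sigma_\tau(a_\tau)=1$ for all checks $\tau$. As $G$ takes both values, the checks are satisfiable in both cases, so $\E Y$ is a positive constant. Two independent address vectors read a common entry with probability at most $|\ms{V}|M^{-r}$, so $\mathrm{Var}\,Y\leq CM^{-r}$. Thus with probability $1-o(1)$, $W$ is good and $Y(W)\geq c$.

Fix such a $W$. No truncation occurs, so the accepted proposals are independent samples from $\mu_{\psi^\pm}$ conditioned on the event $\Omega'\subseteq\Omega$ that $\sigma_\tau(a_\tau)=1$ for all checks. There are at least $N$ of them with probability $1-o(1)$. After division by $e^M$ for each check, the function $e^{\psi^\pm-\psi_0}$ is at least $c$ on $\Omega'$, at most $Ce^{-2M}$ on $\Omega\setminus\Omega'$, and at most $e^{CM^2}$ everywhere. Lemma \ref{lem:blocks} then gives $\mu_{\psi^\pm}(\Omega')\geq1-Ce^{-2M}$.

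It follows that the law of the first $N$ accepted proposals is within $o(1)$ of $\E\,\mu_{\psi^\pm}^{\otimes N}$ in total variation. It remains to show that, for a set of proposal sequences of probability $1-o(1)$, the conditional laws of the set of accepted indices in experiments $\emptyset$ and $\Sigma^r$ are within $C/M$ of each other.

\smallskip
\emph{Step 3: typical proposals.} Say that $i\neq i'$ \emph{collide at} $v\in\ms{V}$ if $a_v^i=a_v^{i'}$. A \emph{cluster} is a connected component of the graph of collisions. We claim that with probability $1-o(1)$:
\begin{enumerate}
\item[(a)] every cluster has at most $r$ elements;
\item[(b)] for every cluster, some set of at most $r^2$ parties meets the label of every variable at which two of its elements collide;
\item[(c)] for all $\tau\in\ms{T}$ and $l\in\Sigma^{r+1}$, we have $\sum_{i:\,a^i_\tau\neq l}\langle u^\tau(x^i),\chi_l\rangle^{2d}\leq M^{-6}$.
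\end{enumerate}
The expected number of trees with $r$ vertices in the graph of collisions is at most $CN_0^rM^{-r(r-1)}=o(1)$, which gives (a). The expected number of pairs which collide at two variables with disjoint labels is at most $CN_0^2M^{-2r}=o(1)$. If there is no such pair, choose one collision for each colliding pair in the cluster. The union of their labels satisfies (b).

For (c), write $u^\tau=\chi_{a_\tau}|u^\tau|$ coordinatewise, so that $\langle u^\tau,\chi_l\rangle=\langle|u^\tau|,\chi_{a_\tau+l}\rangle$. By Lemmas \ref{lem:store}(i) and \ref{lem:blocks}, the sum in (c) has mean at most $CN_0M^{-r}=CM^{-7}$. Its terms are independent and at most $(2M^{-3})^{2d}\leq16M^{-12}$. By the Chernoff bound it exceeds $M^{-6}$ with probability at most $e^{-cM^6}$, and a union bound gives (c). From now on, fix proposals satisfying (a)--(c).

\smallskip
\emph{Step 4: twisting one cluster at a time.} Partition $\Sigma^r$ into \emph{cells}. Each cluster $\ms{C}$ gives the cell $\{a^i_{p_0}:i\in\ms{C}\}$, and these sets are disjoint. Each remaining word forms a cell by itself, to which we associate $\ms{C}=\emptyset$. There are at most $M^r$ cells. So it suffices to prove that, if $Z$ is a cell disjoint from $U$, the laws of the accepted set in experiments $U$ and $U\cup Z$ are within $CM^{-r-1}$ of each other.

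Let $\ms{C}$ be the cluster associated to $Z$. Let $\Lambda$ consist of the entries read by members of $\ms{C}$, together with the entries $W_v(c)$ with $v$ held by $p_0$ and $c\in Z$. Then $|\Lambda|\leq C$, and no proposal outside $\ms{C}$ reads an entry of $\Lambda$. Condition on all entries outside $\Lambda$. The extra coins of the proposals outside $\ms{C}$ are independent of everything else and have the same law in both experiments, so we ignore them.

Let $\nu_\tau[\sigma_\tau]$ be the joint law of the coins \eqref{eq:coin} for a given $\tau$ and all $i\notin\ms{C}$. It depends only on the table $\sigma_\tau$, after twisting. As the entries in $\Lambda$ and the choice between the two experiments vary, $\sigma_\tau$ changes in at most $CM$ positions, none of which equals $a_\tau^i$ for an $i\notin\ms{C}$. For such $i$, the factor $w_\tau$ in \eqref{eq:coin} is therefore constant. By Cauchy--Schwarz and (c), the changes in the numbers $\epsilon_{\tau,i}$, $i\notin\ms{C}$, have sum of squares at most
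\[
M^2\cdot4(CM)^2\cdot M^{-6}=O(M^{-2}).
\]
As the nonzero probabilities in \eqref{eq:coin} lie in $[\frac18,\frac12]$, any two of the resulting laws $\nu_\tau[\sigma_\tau]$ have relative entropy $O(M^{-2})$. By Pinsker's inequality, all of them are within $C/M$ of one fixed probability measure $\nu_\tau^*$.

Fix $J\subseteq\ms{C}$. The joint law of the coins of the proposals outside $\ms{C}$, restricted to the event that all members of $J$ are accepted, is the measure
\begin{equation}\label{eq:measure}
4^{-|J|(|\ms{T}|+1)}\ \E_\Lambda\bigg[\prod_{i\in J}\Phi\big(\omega(a^i),y^i,z^i\big)\ \bigotimes_{\tau\in\ms{T}}\big(\nu_\tau^*+R_\tau[\sigma_\tau]\big)\bigg],
\end{equation}
where $\E_\Lambda$ averages over the entries in $\Lambda$ and
\[
R_\tau[\sigma_\tau]=\exp\Big(\sum_{i\in J}\epsilon_{\tau,i}\Big)\nu_\tau[\sigma_\tau]-\nu_\tau^* .
\]
Here $\Phi=\Phi^+$ in experiment $U$ and $\Phi=\Phi_{p_0}^-$ in experiment $U\cup Z$. The signed measure $R_\tau$ is the same function of the table in both experiments, and its total variation norm is at most $C/M$. Expand the tensor product in \eqref{eq:measure}. The terms with more than $r$ factors $R_\tau$ have total norm at most $CM^{-r-1}$. We claim that every other term is the same in both experiments.

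Fix such a term. Let $A$ consist of $p_0$, the parties given by (b), and the parties in the labels of those $\tau$ for which $R_\tau$ occurs. Then $|A|\leq1+r^2+2r=q$, and we can choose a party $p\notin A$. In experiment $U\cup Z$, change variables in $\E_\Lambda$ by negating all entries $W_v(c)$ in $\Lambda$ for which $v$ lies on the link between the two copies of $g_{p_0p}$, endpoints included. This has three effects.
\begin{itemize}
\item It negates $\sigma_{\tau_0}$ exactly on $Z\times\{0\}$, so this table becomes that of experiment $U$.
\item It changes no other table whose label is contained in $A$.
\item For $i\in\ms{C}$, it negates the whole link in $\omega(a^i)$. This preserves the link checks and negates the checks of $p_0$ and $p$, so $\Phi_{p_0}^-$ becomes $\Phi_p^-$.
\end{itemize}
The two terms now differ only in having $\Phi^+$ or $\Phi_p^-$. Condition on the entries $W_v(c)$ for which the label of $v$ meets $A$. This fixes all the factors $R_\tau$ which occur. By (b), each remaining entry is read by at most one proposal, so the vectors $\omega(a^i)$, $i\in J$, are conditionally independent. Applying Lemma \ref{lem:private} to each of them proves the claim.

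Thus, for every $J\subseteq\ms{C}$, the measures \eqref{eq:measure} of the two experiments differ by at most $CM^{-r-1}$. By (a) and inclusion--exclusion, the same holds for the joint laws of the accepted subset of $\ms{C}$ and the coins of the other proposals. These determine the accepted set, and averaging over the entries outside $\Lambda$ completes the proof.
\end{proof}

We turn to the upper bounds. From here on, $c$ and $C$ depend only on $t$ and $\beta$. Fix $\psi\in\ms{M}_n^t(\beta)$, let $\mu=\mu_\psi$ and write $\|\cdot\|$ for the norm of $L_2(\mu)$. The sum in \eqref{eq:class} is convex in each coordinate, so it is at most $\beta$ on $[-1,1]^n$. Integrating along a ray gives
\begin{equation}\label{eq:field}
\|h_i\|_{L_\infty}\leq2\beta .
\end{equation}
We shall use the Bohnenblust--Hille inequality on the hypercube \cite{BH31,Ble01,DMP19}: there exists $B_d$, independent of $n$, such that every $f:\{-1,1\}^n\to\mathbb{R}$ of degree at most $d$ satisfies
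\begin{equation}\label{eq:bh}
\|\hat f\|_{\frac{2d}{d+1}}=\Big(\sum_S|\hat f(S)|^{\frac{2d}{d+1}}\Big)^{\frac{d+1}{2d}}\leq B_d\|f\|_{L_\infty}.
\end{equation}

\begin{lemma}\label{lem:approx}
If $\beta<1$, then for every $i$ and $\alpha\in(0,1)$ there is a polynomial $g_i$ of degree at most $d$, not depending on $x_i$, with $\|g_i-h_i\|^2\leq\alpha$ and $\|\hat g_i\|_1\leq C\alpha^{-(d-1)/2}$.
\end{lemma}

\begin{proof}
Run one step of Glauber dynamics from two points $x,x'$ which differ only at $j$, updating the same random site with an optimal coupling. The expected Hamming distance becomes at most
\[
1-\frac1n+\frac1{2n}\sum_{l\neq j}|\tanh h_l(x)-\tanh h_l(x')|\leq1-\frac{1-\beta}n .
\]
So the transition operator contracts Lipschitz constants by this factor, and the same factor bounds the eigenvalue of every nonconstant eigenfunction (see \cite{BD97,Che98}). By reversibility,
\[
\mathrm{Var}_\mu f\leq\frac1{1-\beta}\sum_j\|\partial_jf\|^2
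\]
for every $f$. We iterate this Poincar\'e inequality, as is customary in higher order concentration (see e.g.~\cite{AW15}). If $f$ has degree at most $d$, we get
\begin{equation}\label{eq:iter}
\|f\|^2\leq C\sum_{|S|\leq d}(\E_\mu\partial_Sf)^2=C\sum_{|S|\leq d}\widehat{Tf}(S)^2,\qquad\mbox{where }Tf(x)=\E_{X\sim\mu}f(x+X).
\end{equation}
The operator $T$ acts on the multilinear polynomials of degree at most $d$ which do not depend on $x_i$. On this space $T-\mathrm{Id}$ lowers the degree, and it has norm at most $2^d$ for the $\ell_1$ norm of the coefficients. Hence $T^{-1}=\sum_{j=0}^d(\mathrm{Id}-T)^j$ has norm at most $C$.

By \eqref{eq:markov} and \eqref{eq:field}, the polynomial $F=Th_i$ is bounded by $C$ on the hypercube. Following \cite{EI22}, let $F_a$ retain the coefficients of $F$ of absolute value at least $a$. Put $g_i=T^{-1}F_a$. Then \eqref{eq:iter} and \eqref{eq:bh} give
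\[
\|g_i-h_i\|^2\leq C\sum_{|\hat F(S)|<a}\hat F(S)^2\leq Ca^{\frac2{d+1}},\qquad\|\hat g_i\|_1\leq C\sum_{|\hat F(S)|\geq a}|\hat F(S)|\leq Ca^{-\frac{d-1}{d+1}}.
\]
It remains to take $a=c\alpha^{(d+1)/2}$.
\end{proof}

\begin{lemma}\label{lem:regression}
Let $\e\in(0,1)$, $R\geq1$ and $\alpha=c\e^2$, with $c$ small enough. Let $\ms{G}$ be a compact convex set of polynomials which contains, for every $i$, some $g_i$ not depending on $x_i$ with $\|g_i-h_i\|^2\leq\alpha$ and $\|g_i\|_{L_\infty}\leq R$. Suppose that $N\geq CR^2\alpha^{-2}\log n$ and that, for independent uniform signs $\zeta_j$,
\begin{equation}\label{eq:rad}
\forall\ x^1,\ldots,x^N\in\{-1,1\}^n,\qquad\E\sup_{g\in\ms{G}}\frac1N\sum_{j=1}^N\zeta_jg(x^j)\leq\alpha .
\end{equation}
Then, given $\ms{G}$ and $2N$ samples, one can learn the structure of $\mu$ with accuracy $\e$ and probability at least $2/3$.
\end{lemma}

\begin{proof}
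Put $\lambda=2\beta+1$, $\varphi(u)=\log(1+e^{-2u})$ and $\tilde\varphi(u)=\varphi(\min\{u,\lambda\})$. The function $\tilde\varphi$ is convex. Using the first $N$ samples, minimize the empirical mean of $\tilde\varphi(X_ig(X))$ over the $g\in\ms{G}$ which do not depend on $x_i$. Let $\tilde h_i$ be the minimizer truncated to $[-\lambda,\lambda]$. Truncation does not increase this loss.

For the truncated functions, symmetrization, contraction, \eqref{eq:rad} and McDiarmid's inequality show that the expected loss exceeds the empirical loss by at most $C\alpha$, uniformly. Hoeffding's inequality gives the reverse bound for $g_i$. So with probability at least $5/6$, for all $i$,
\[
\E_\mu\varphi(X_i\tilde h_i)\leq\E_\mu\tilde\varphi(X_ig_i)+C\alpha\leq\E_\mu\varphi(X_ig_i)+\mu\{|g_i-h_i|>1\}+C\alpha\leq\E_\mu\varphi(X_ig_i)+(C+1)\alpha .
\]
Given the other spins, the mean of $\varphi(X_iu)$ is $\log(2\cosh u)-u\tanh h_i$. This function of $u$ is minimized at $h_i$. Its second derivative is at most $1$ everywhere and at least $\cosh^{-2}\lambda$ on $[-\lambda,\lambda]$. Hence $\|\tilde h_i-h_i\|^2\leq C\alpha$.

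By \eqref{eq:field}, flipping one spin changes $\mu(x)$ by a factor of at most $e^{4\beta}$. Therefore
\begin{equation}\label{eq:fieldtoedge}
\|\partial_j\tilde h_i-\partial_j\partial_i\psi\|\leq e^{2\beta}\|\tilde h_i-h_i\|\leq\e/4 .
\end{equation}
By Hoeffding's inequality, the other $N$ samples estimate all the numbers $\|\partial_j\tilde h_i\|^2$ to within $\e^2/8$ with probability at least $5/6$. Output the pairs whose estimate exceeds $\e^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\beta<1$ and let $\ms{G}$ consist of the polynomials of degree at most $d$ with $\|\hat g\|_1\leq R=C\alpha^{-(d-1)/2}$. By Lemma \ref{lem:approx} it contains suitable $g_i$. The expectation in \eqref{eq:rad} is at most $CR\sqrt{\log n/N}$. So Lemma \ref{lem:regression} applies with $N=O(\alpha^{-d-1}\log n)=O(\e^{-2t}\log n)$. For the lower bound in (i), consider the potentials $\e x_1x_j$ for $2\leq j\leq n$, as in \cite{SW12}. Their measures have relative entropy at most $\e^2$ with respect to the uniform measure, and a successful learner identifies $j$. Fano's inequality gives $N\geq c\e^{-2}\log n$.

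For arbitrary $\beta$, let $\ms{G}$ consist of the polynomials of degree at most $d$ with $\|\hat g\|_{2d/(d+1)}\leq2\beta B_d$. By \eqref{eq:field} and \eqref{eq:bh}, we can take $g_i=h_i$ and $R=2\beta+1$. By the inequalities of H\"older and Khintchine, the expectation in \eqref{eq:rad} is at most
\[
C(n^d)^{\frac{d-1}{2d}}N^{-1/2}=C\sqrt{n^{t-2}/N}.
\]
Hence $O(\e^{-4}n^{t-2})$ samples suffice. Finally, let $\beta>1$ and $\e\leq\e_0=\theta$. A structure learner which succeeds with probability $2/3$ distinguishes the two mixtures of Theorem \ref{thm:edge} with advantage $1/3$, so it needs more than $n^{t-2-\kappa}$ samples.
\end{proof}

\section{Concluding remarks}\label{sec:3}

\noindent{\bf 1.} The transition can also be stated in terms of the local fields alone. The potentials of Theorem \ref{thm:edge} satisfy $\|h_i\|_{L_\infty}\leq\beta_0+\|\partial_i\psi'\|_{L_\infty}\leq\beta$. So the bounds of Theorem \ref{thm:main}(ii) hold for the class defined by $\max_i\|h_i\|_{L_\infty}\leq\lambda$, for every $\lambda>1$. On the other hand, the constant $d4^d$ in \eqref{eq:markov} can be improved to $d^2$ \cite{FHKL16}. Thus $O(\log n)$ samples suffice for this class when $\lambda<(t-1)^{-2}$.

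\medskip

\noindent{\bf 2.} Weak edges are essential to the lower bound. By \eqref{eq:class}, the squared strengths of the edges at a vertex sum to at most $\beta^2$. If \emph{all} edges have strength at least $\e$, then the degrees and the width are bounded, and $O(\log n)$ samples suffice for every $\beta$. In our construction, every edge other than $\{1,2\}$ has strength $O(M^{-7})=n^{-\Omega(1)}$. Therefore $n^{t-2-\kappa}$ samples do not even suffice to decide whether the field has any edge of constant strength.

\medskip

\noindent{\bf 3.} The same transition governs the prediction of a spin from the others. The proof of Lemma \ref{lem:regression} estimates all local fields in $L_2(\mu)$ within the sample bounds of Theorem \ref{thm:main}. Conversely, after truncation, \eqref{eq:fieldtoedge} turns sufficiently accurate estimates of the local fields into a structure learner at the cost of $O(\e^{-4}\log n)$ further samples.

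\medskip

\noindent{\bf 4.} Two cases remain open. We do not know the sample complexity at $\beta=1$. For $\beta>1$, we have determined the exponent of $n$ only in the limit $\e\to0$, and it may be strictly smaller than $t-2$ for each fixed $\e$. Exponents which depend on the accuracy in this way occur in the estimation of explained variance in linear regression \cite{KV18}.

\end{document}
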